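# Sharp Concentration Bounds for Supervised Optimal Transport Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised optimal transport (sOT) forbids selected couplings by giving them infinite cost. Its basic example is the quadratic cost with a Euclidean distance cutoff. Without the cutoff, a barycenter of bounded densities has a bounded density and depends continuously on the marginals. Here we show that the cutoff destroys both properties for $J\ge3$ marginals in dimension $d\ge2$, and we determine how much concentration it allows. For fixed positive weights, every sOT barycenter of $J$ bounded, compactly supported densities gives mass $O(r^\alpha)$ to balls of radius $r$, where $\alpha=\max\{1,d+2-J\}$. This exponent is sharp. For $J\ge3$ and $d\ge2$, we construct uniformly smooth marginals whose entire barycenter lies arbitrarily close to an $\alpha$-dimensional plane, and fixed smooth marginals whose barycenter is in no $L^p$ with $p>1$. In the same range, the barycenter and its cost are discontinuous under $C^\infty$ perturbations of the marginals. For two marginals the density stays bounded, and we find the sharp order of its dependence on the weights.

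## 1. Introduction

The optimal transport (OT) barycenter is a standard way to average distributions, in part because it inherits regularity from its inputs. For the quadratic cost on $\mathbb R^d$, Agueh and Carlier [1] proved that the barycenter $a$ of densities $b_j$ with weights $\lambda_j$ satisfies $\|a\|_\infty\le\lambda_j^{-d}\|b_j\|_\infty$. Kim and Pass [10] extended such bounds to manifolds, and Le Gouic and Loubes [11] proved that barycenters are consistent under approximation of the marginals.

Less is known for other costs. Brizzi, Friesecke and Ried proved absolute continuity of the barycenter for smooth nondegenerate convex costs [2] and for the costs $|x-y|^p$ with $1<p<\infty$ [3]. Brizzi and Portinale [4] showed that, for $p\ne2$, the integrability of one marginal need not pass to the barycenter. All of these costs are finite.

Cang, Nie and Zhao [6] introduced supervised optimal transport (sOT) and its barycenter problem. The cost may be infinite, and one transports as much mass as possible at the least cost. For the quadratic cost with a distance cutoff, they found a *reverse and portion selection mechanism*: for two suitably placed and ordered marginals on a line, the barycenter tends to a translate of the marginal whose weight tends to zero [6, Theorem 4.2]. The cutoff thus changes which input the barycenter resembles, but the barycenter is still no more concentrated than its inputs. We ask how far this property extends beyond two marginals on a line.

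Here we determine the sharp concentration exponent. Every sOT barycenter of $J$ bounded, compactly supported densities on $\mathbb R^d$ satisfies
$$
a(B(z,r))\le C\,r^{\alpha},\qquad \alpha=\max\{1,\ d+2-J\},
$$
with an explicit constant depending on the dimension, the weights, the cutoff and the density bound (Theorem 3.1). The exponent cannot be improved, even for smooth marginals with no blocked mass (Theorems 4.1 and 4.2). Each marginal after the second can therefore remove one dimension, until only one is left. In particular, barycenters of bounded densities are always bounded exactly when $d=1$ or $J=2$. For $J=2$ the best bound has order $(\min_j\lambda_j)^{1-d}$, so it is uniform in the limit taken in [6] only on the line (Theorem 3.2).

The same construction shows that the problem is ill posed when $J\ge3$ and $d\ge2$. The barycenter and its cost can jump under $C^\infty$ convergence of the marginals, and barycenters of discretized marginals can converge to a wrong, singular limit (Theorem 5.1). Instability caused by a hard constraint is known in martingale transport [5], through a different construction. To our knowledge, neither concentration bounds nor examples of the present kind were previously known for sOT barycenters.

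## 2. sOT barycenters of densities

In this section, we state the barycenter problem of [6] for general measures and prove a uniqueness lemma.

### 2.1. Definition

All measures are finite, nonnegative and compactly supported. We identify an absolutely continuous measure with its density. We write $F_\#\sigma$ for the image of $\sigma$ under $F$, $B(z,r)$ for an open ball, and $|B_1|$ for the volume of the unit ball.

Fix marginals $b_1,\dots,b_J$ on $\mathbb R^d$ with $J\ge2$, weights $\lambda_j>0$ with sum one, and a cutoff $R>0$. A *plan* is a measure $\pi$ in the variables $(z,x_1,\dots,x_J)\in(\mathbb R^d)^{J+1}$. It is *admissible* if, for every $j$, its $x_j$-marginal is at most $b_j$ and $|z-x_j|\le R$ holds $\pi$-almost everywhere. An admissible plan is *complete* if its $x_j$-marginal equals $b_j$ for every $j$.

An admissible plan is *optimal* if it has maximal mass and, among admissible plans of that mass, minimizes
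$$
\int\sum_{j=1}^J\lambda_j|z-x_j|^2\,d\pi. \tag{2.1}
$$
Optimal plans exist by weak compactness. Their cost is denoted by $L(b)$, and their $z$-marginals are the *sOT barycenters*.

The *discrete problem* is obtained by taking finitely supported $b_j$ and restricting $z$ to prescribed nodes. This is the problem of [6, Section 4] with $C_{\rm cut}=R$. Indeed, the $(z,x_j)$-marginals of $\pi$ are the matrices $\mathbf P_j$ used there, and such matrices can conversely be glued along $z$.

Throughout the paper we put
$$
k=\min\{J-2,\ d-1\},\qquad \alpha=d-k=\max\{1,\ d+2-J\}.
$$

### 2.2. Uniqueness when no mass is blocked

The following argument is the density point method of Champion, De Pascale and Juutinen [7], applied to constrained quadratic costs by Jimenez and Santambrogio [9]. We include it for completeness.

**Lemma 2.1.** *If $b_1$ is absolutely continuous and a complete plan exists, then the sOT barycenter is unique.*

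*Proof.* Let $\Gamma$ be the support of the $(z,x_1)$-marginal of an optimal plan. For $(z,x),(z',x')\in\Gamma$ we have
$$
|z-x'|<R\ \text{ and }\ |z'-x|<R\quad\Longrightarrow\quad (z-z')\cdot(x-x')\ge0. \tag{2.2}
$$
Otherwise, exchanging the $x_1$-coordinates of two small equal masses near these points would preserve admissibility and lower the cost.

For each closed ball $B$ with rational center and radius, let $\Gamma_B=\{x:(z,x)\in\Gamma\text{ for some }z\in B\}$. Outside one Lebesgue null set, every $x$ is a density point of every $\Gamma_B$ containing it. Suppose that such an $x$ satisfies $(z,x),(z',x)\in\Gamma$ with $v=z-z'\ne0$. The density property gives $(z_n,x_n)\in\Gamma$ with
$$
z_n\to z',\qquad x_n=x+t_nv_n,\qquad t_n\downarrow0,\qquad v_n\to v.
$$
If $|z-x|=R$, then $v\cdot(z-x)>0$, so $|z-x_n|<R$ for large $n$. If $|z'-x|=R$, then $v\cdot(z'-x)<0$, so for large $n$
$$
|z_n-x|^2\le R^2+2t_nv_n\cdot(z_n-x_n)+t_n^2|v_n|^2<R^2.
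$$
If either distance is less than $R$, the corresponding conclusion follows by continuity. But $(z-z_n)\cdot(x-x_n)<0$ for large $n$, contradicting (2.2).

Thus $\Gamma$ is a graph over $b_1$-almost every $x$. Applying this to the average of two optimal plans shows that they have the same $(z,x_1)$-marginal. ∎

## 3. An upper bound on concentration

In this section, we replace the cutoff by a steep smooth cost and derive estimates that do not depend on its steepness. By scaling, we take $R=1$ in the proofs.

### 3.1. Smooth approximation of the cutoff

For an integer $m\ge2$, let
$$
h(x)=|x|^2+\frac1m|x|^{2m}.
$$
Then $\nabla h(x)=\tau(|x|)x$. The Hessian $D^2h(x)$ has eigenvalue $\tau(|x|)$ on $x^\perp$ and eigenvalue $\nu(|x|)$ along $x$, where
$$
\tau(r)=2+2r^{2m-2},\qquad \nu(r)=2+2(2m-1)r^{2m-2}.
$$
Both functions are nondecreasing, and $2\le\tau\le\nu$.

Let $b_1,\dots,b_J$ be densities of equal mass, bounded by $M$. Let $\pi_m$ minimize $\int\sum_j\lambda_jh(z-x_j)\,d\pi$ over all plans with $x_j$-marginals $b_j$, with no cutoff. On its support, $z$ is the unique minimizer of $\sum_j\lambda_jh(z-x_j)$, so
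$$
\sum_j\lambda_j\tau(|z-x_j|)(z-x_j)=0. \tag{3.1}
$$
In particular, $z$ lies in the convex hull of the $x_j$. Let $a_m$ be the $z$-marginal of $\pi_m$, and let $\Omega$ be its support.

The next lemma follows the second-order arguments of [1, 10]. The Lipschitz property and absolute continuity are also contained in [2], and part (ii) is the usual noncrossing property of displacement interpolation [12].

**Lemma 3.1.** *There are Lipschitz maps $T_j:\Omega\to\mathbb R^d$ such that $x_j=T_j(z)$ on the support of $\pi_m$, and the following hold.*

*(i) The measure $a_m$ has a density. At almost every $z\in\Omega$, with $H_j=\lambda_jD^2h(z-T_j(z))$, there are symmetric matrices $S_j$ such that*
$$
DT_j=H_j^{-1}S_j,\qquad 0\le S_j\le\sum_iH_i,\qquad a_m(z)\le M\det DT_j(z). \tag{3.2}
$$

*(ii) For $0<t<1$, the map $(1-t)\,\mathrm{id}+tT_j$ is injective on $\Omega$.*

*Proof.* Step I. We use multi-marginal duality for a continuous cost on compact sets [2, Theorem 3.7]. It gives continuous functions $\varphi_j$ on $\operatorname{supp}b_j$ such that
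$$
\sum_j\varphi_j(x_j)\le\min_z\sum_j\lambda_jh(z-x_j),
$$
with equality on the support of $\pi_m$. The functions
$$
w_j(\zeta)=\min_{x\in\operatorname{supp}b_j}\{\lambda_jh(\zeta-x)-\varphi_j(x)\}
$$
are locally semiconcave and satisfy $\sum_jw_j\ge0$ on $\mathbb R^d$.

Fix $(z,x_1,\dots,x_J)$ in the support of $\pi_m$, and put $F_j(\zeta)=\lambda_jh(\zeta-x_j)-\varphi_j(x_j)$. Then
$$
F_j-\sum_iF_i\le w_j\le F_j, \tag{3.3}
$$
and $\sum_iF_i$ vanishes at $z$ together with its gradient. Hence $w_j(z)=F_j(z)$, and $w_j$ is differentiable at $z$ with
$$
\nabla w_j(z)=\lambda_j\nabla h(z-x_j). \tag{3.4}
$$
On bounded sets, (3.3) also shows that $w_j$ differs from its affine Taylor polynomial at $z$ by at most $C|\zeta-z|^2$, uniformly in $z\in\Omega$. The polynomials at $z,z'\in\Omega$ therefore differ by at most $5C|z-z'|^2$ on $B(z,|z-z'|)$. Thus $\nabla w_j$ is Lipschitz on $\Omega$. Since $\nabla h$ has a Lipschitz inverse, (3.4) defines a Lipschitz map $T_j$.

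Step II. For compact $E\subset\Omega$, the area formula gives
$$
a_m(E)\le b_j(T_j(E))\le M\int_E|\det DT_j|.
$$
So $a_m$ has a density bounded by $M|\det DT_j|$.

By Alexandrov's theorem [13, Theorem 14.25], at almost every point $w_j$ has a second-order expansion with a symmetric Hessian $W_j$, which is also the derivative of $\nabla w_j$. By (3.3), the matrix $S_j=H_j-W_j$ satisfies $0\le S_j\le\sum_iH_i$. Differentiating (3.4) at density points of $\Omega$ gives $W_j=H_j(I-DT_j)$. This proves (i).

Step III. Let $x=T_j(z)$ and $x'=T_j(z')$. These points attain the minima defining $w_j(z)$ and $w_j(z')$, so
$$
h(x-z)+h(x'-z')\le h(x'-z)+h(x-z').
$$
Put $\xi=x-z$ and $\xi'=x'-z'$. If $z+t\xi=z'+t\xi'$, the right side equals
$$
h(t\xi+(1-t)\xi')+h((1-t)\xi+t\xi').
$$
Strict convexity forces $\xi=\xi'$, and then $z=z'$. ∎

The Lipschitz constants above depend on $m$. The key observation is that the map to the farthest marginal can be strongly expanding in at most $k$ directions.

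**Lemma 3.2.** *Let $z$ be a point at which (3.2) holds, and let $j$ maximize $r_i=|z-T_i(z)|$ over $i$. The eigenvalues of $DT_j(z)$ are real and nonnegative, and at least $\alpha$ of them are at most $1/\lambda_j$.*

*Proof.* The matrix $DT_j$ is similar to $H_j^{-1/2}S_jH_j^{-1/2}\ge0$. If $r_j=0$, then $\sum_iH_i=H_j/\lambda_j$, and the claim follows from (3.2).

Otherwise, put $\xi_i=z-T_i(z)$ and $e=\xi_j/r_j$, and let $V$ be the orthogonal complement of the span of all the $\xi_i$. By (3.1), the $\xi_i$ are linearly dependent. Hence
$$
\dim(V\oplus\mathbb Re)\ge\max\{0,d-J+1\}+1=\alpha.
$$
For $v\in V$ we have $D^2h(\xi_i)v=\tau(r_i)v$. Therefore, for $y=v+te$ and every $i$,
$$
y^TD^2h(\xi_i)y\le\tau(r_i)|v|^2+\nu(r_i)t^2\le\tau(r_j)|v|^2+\nu(r_j)t^2=y^TD^2h(\xi_j)y.
$$
Multiplying by $\lambda_i$ and summing gives $y^TS_jy\le\lambda_j^{-1}y^TH_jy$ on $V\oplus\mathbb Re$. The min–max principle completes the proof. ∎

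### 3.2. The concentration bound

**Theorem 3.1.** *Let $d\ge1$ and $J\ge2$. Let $b_1,\dots,b_J$ be compactly supported densities bounded by $M$, possibly of different masses. Every sOT barycenter $a$ satisfies*
$$
a(B(z_0,r))\le 2^d|B_1|\,M\Big(\sum_{j=1}^J\lambda_j^{-\alpha}\Big)R^{\,d-\alpha}\,r^{\alpha}\qquad(z_0\in\mathbb R^d,\ 0<r<R). \tag{3.5}
$$
*In particular, $a$ has a bounded density if $d=1$ or $J=2$.*

*Proof.* Step I. Let $\pi$ be an optimal plan with $z$-marginal $a$ and mass $\theta>0$. Replace each $b_j$ by the $x_j$-marginal of $\pi$. The bound $M$ is preserved, and $\pi$ is complete and optimal for the new marginals. Comparing $\pi_m$ with $\pi$ gives
$$
\int\sum_j\lambda_j\Big(|z-x_j|^2+\frac1m|z-x_j|^{2m}\Big)d\pi_m\le L(b)+\frac\theta m.
$$
Consequently, for every $D>1$,
$$
\pi_m\{\max_j|z-x_j|>D\}\to0. \tag{3.6}
$$
The $\pi_m$ have a common compact support, and each of their weak limit points is complete and optimal. By Lemma 2.1, $a_m\to a$ weakly.

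Step II. Fix $m$ and $D>1$. Let $E_j$ be the set of $z\in\Omega\cap B(z_0,r)$ at which $r_j=\max_ir_i\le D$, and put $G_j=(1-r)\,\mathrm{id}+rT_j$.

Every $\beta\ge0$ satisfies $\beta\le r^{-1}(1-r+r\beta)$. If $\beta\le1/\lambda_j$, then also $\beta\le\lambda_j^{-1}(1-r+r\beta)$, because $1-r+r\beta\ge\min\{1,\beta\}$. Lemma 3.2 therefore gives
$$
\det DT_j\le\lambda_j^{-\alpha}r^{-k}\det DG_j\qquad\text{almost everywhere on }E_j.
$$
The map $G_j$ is injective and sends $E_j$ into $B(z_0,(1+D)r)$. By (3.2) and the area formula,
$$
a_m(E_j)\le M\lambda_j^{-\alpha}r^{-k}\,|B_1|(1+D)^dr^d.
$$
Sum over $j$ and let $m\to\infty$, using (3.6) and the openness of the ball. Letting $D\downarrow1$ gives (3.5). ∎

**Remark 3.1.** The proof uses only that $\pi$ has the least cost among admissible plans with the same $x_j$-marginals. Thus (3.5) also holds for the $l^1$-penalized barycenter problem of [6], posed for densities, with any penalty $\gamma$.

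### 3.3. Special case of two marginals

The reverse mechanism concerns the limit in which one of two weights vanishes. We now determine the order of the density bound in this limit. Write $\lambda_{\min}=\min\{\lambda_1,\lambda_2\}$.

**Theorem 3.2.** *Every sOT barycenter of two compactly supported densities bounded by $M$ satisfies*
$$
\|a\|_\infty\le2\lambda_{\min}^{1-d}M.
$$
*Conversely, whenever $\lambda_{\min}\le1/6$, there are two such densities of equal mass whose unique barycenter satisfies $\|a\|_\infty\ge(6\lambda_{\min})^{1-d}M$.*

*Proof.* Step I. As in Theorem 3.1, it suffices to bound $a_m$. By (3.1), the vectors $z-T_1(z)$ and $z-T_2(z)$ lie on one line. Put $\mu_i=\lambda_i\tau(r_i)$ and $\nu_i=\lambda_i\nu(r_i)$, so that $\mu_1r_1=\mu_2r_2$. Choose $\{i,j\}=\{1,2\}$ with $\nu_i\le\nu_j$. Then (3.2) gives
$$
a_m(z)\le M\frac{\det(H_1+H_2)}{\det H_j}=M\Big(1+\frac{\nu_i}{\nu_j}\Big)\Big(1+\frac{\mu_i}{\mu_j}\Big)^{d-1}.
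$$
If $r_i\le r_j$, then $1+\mu_i/\mu_j\le1/\lambda_j$. If $r_i>r_j$, then $1+\mu_i/\mu_j=1+r_j/r_i\le2\le1/\lambda_{\min}$. The upper bound follows.

Step II. Take $M=1$ and $0<\varepsilon\le1/3$. Let $b_1$ be the indicator of $B(0,\varepsilon)$. Let $b_2$ be the indicator of the shell $1+2\varepsilon\le|x|\le1+2\varepsilon+\beta$ of the same volume, so that $\beta\le\varepsilon$. We claim that, for all $\lambda_2\le\varepsilon/2$, the barycenter is $P_\#b_2$, where $P(x)=x-x/|x|$.

Every admissible triple satisfies
$$
|z|\ge|x_2|-1\ge2\varepsilon\ge\lambda_1|x_1|+\lambda_2|x_2|.
$$
Hence
$$
\sum_j\lambda_j|z-x_j|^2\ge\sum_j\lambda_j(|z|-|x_j|)^2\ge\lambda_1(|x_2|-1-|x_1|)^2+\lambda_2.
$$
Equality requires $|z|=|x_2|-1$, which together with $|z-x_2|\le1$ means $z=P(x_2)$.

Any coupling of the radii $|x_1|$ and $|x_2|$ is realized by a complete plan attaining equality: place $x_1$ and $x_2$ on the same independent, uniformly distributed ray, and take $z=P(x_2)$. This proves the claim.

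On its support, $P_\#b_2$ has density $((1+|z|)/|z|)^{d-1}\ge(3\varepsilon)^{1-d}$. Take $\lambda_2=\lambda_{\min}$ and $\varepsilon=2\lambda_2$. ∎

**Remark 3.2.** For fixed $\varepsilon$, the measure $P_\#b_2$ is the limit of the barycenters as $(\lambda_1,\lambda_2)\to(1,0)$. Its radial distribution is a translate of that of $b_2$, as in the reverse mechanism of [6]. For $d\ge2$, however, the other directions are focused, and the density of the limit can exceed both input densities by an arbitrarily large factor.

## 4. Sharpness of the exponent

In this section, we construct marginals that attain the exponent $\alpha$. From now on $d\ge2$, $J\ge3$ and $R=1$, so $k\ge1$.

### 4.1. A family with only one complete plan

Write points as $z=(s,y,u)\in\mathbb R\times\mathbb R^k\times\mathbb R^{d-1-k}$, where the last factor may be absent. Let $v_1,\dots,v_{k+1}$ be the unit vertices of a regular simplex centered at the origin of $\mathbb R^k$. Then $\max_jv_j\cdot y\ge|y|/k$. Define
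$$
q(\eta)=\frac12\log\sum_{j=1}^{k+1}e^{v_j\cdot\eta},\qquad\eta\in\mathbb R^k.
$$
The vector $2\nabla q$ and the matrix $2D^2q$ are the mean and covariance of a probability distribution charging every vertex. Hence
$$
\nabla q(0)=0,\qquad 0<D^2q\le\tfrac12I,\qquad|\nabla q(\eta)|\le\tfrac12\min\{1,|\eta|\}. \tag{4.1}
$$

Put $\chi_j=1$ for $j\le k+1$. For $k+2\le j\le J$, put $\chi_j=-1$ and $v_j=0$. We use $*$ for any one of these last indices. Let
$$
p_j(\eta)=v_j-\nabla q(\eta),\qquad\kappa_j=\sqrt{1+|p_j|^2}\in[1,2],\qquad n_j=\frac{(\chi_j,\ p_j,\ 0)}{\kappa_j}.
$$
For $\delta\ge0$ and a label $\omega=(s,\eta,u)$, define
$$
Z^\delta(\omega)=(s,\delta\eta,u),\qquad X_j^\delta(\omega)=Z^\delta(\omega)-n_j(\eta). \tag{4.2}
$$
Each $X_j^\delta(\omega)$ is at distance exactly one from $Z^\delta(\omega)$. As $\eta$ varies, $Z^\delta$ moves by $O(\delta)$, while the points $X_j^\delta$ turn around it through angles independent of $\delta$.

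Let $z=(s,y,u)$ and $\omega_j=(s_j,\eta_j,u_j)$. Expanding the square shows that $|z-X_j^\delta(\omega_j)|\le1$ is equivalent to
$$
\chi_j(s-s_j)+p_j(\eta_j)\cdot(y-\delta\eta_j)+\frac{\kappa_j(\eta_j)}2\,|z-Z^\delta(\omega_j)|^2\le0. \tag{4.3}
$$
The same equivalence holds with strict inequalities.

If $b_j=(X_j^\delta)_\#\sigma$ for a probability measure $\sigma$, the gluing lemma lets us attach to any complete plan random labels $\omega_1,\dots,\omega_J$, each of law $\sigma$, with $x_j=X_j^\delta(\omega_j)$. We do this without further comment.

The next proof certifies uniqueness by an additive identity, in the spirit of uniqueness criteria in tomography [8].

**Lemma 4.1.** *Let $\delta>0$, let $\sigma$ be a compactly supported probability measure, and let $b_j=(X_j^\delta)_\#\sigma$. The only complete plan is $(Z^\delta,X_1^\delta,\dots,X_J^\delta)_\#\sigma$.*

*Proof.* This plan is complete by (4.2). For uniqueness, set
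$$
g_j(z)=\chi_js+v_j\cdot y-\delta q(y/\delta),\qquad f_j=\chi_j\exp(\chi_jg_j/\delta).
$$
Each $f_j$ is a strictly increasing function of $g_j$. The definition of $q$ gives, on all of $\mathbb R^d$,
$$
\sum_{j=1}^{k+1}f_j(z)=e^{s/\delta+q(y/\delta)}=-f_*(z). \tag{4.4}
$$

Consider any complete plan, and write $z_j=Z^\delta(\omega_j)$. The function $g_j$ is concave, with gradient $(\chi_j,p_j(\eta_j),0)$ at $z_j$. Thus (4.3) implies
$$
g_j(z)\le g_j(z_j)-\tfrac12|z-z_j|^2.
$$
It follows that $f_j(z)\le f_j(z_j)$, with equality only if $z=z_j$.

Sum these inequalities over $j\in\{1,\dots,k+1,*\}$ and take expectations. The left side is zero by (4.4). The right side is also zero by (4.4), because all the $z_j$ have the same law. As $*$ was arbitrary, $z=z_j$ almost surely for every $j$. Since $Z^\delta$ is injective, all labels coincide. ∎

Let
$$
K=\{(s,\eta,u):|s|\le1,\ |\eta|\le1/(2k),\ |u|\le1\}.
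$$

**Theorem 4.1.** *Let $d\ge2$, $J\ge3$ and $R=1$. There is $\delta_0>0$ with the following property. Let $\sigma$ be a $C^\infty$ probability density supported in $K$, and put $b_j^\delta=(X_j^\delta)_\#\sigma$.*

*(i) For $0\le\delta\le\delta_0$, the $b_j^\delta$ are $C^\infty$ probability densities supported in a common compact set. In every $C^m$ norm, they are bounded uniformly in $\delta$ and converge to $b_j^0$ as $\delta\to0$.*

*(ii) For $0<\delta\le\delta_0$ and all positive weights, no mass is blocked, $L(b^\delta)=1$, and the unique sOT barycenter is*
$$
a^\delta(s,y,u)=\delta^{-k}\sigma(s,y/\delta,u).
$$

*(iii) The barycenter $a^\delta$ is supported within distance $\delta$ of the $\alpha$-dimensional plane $\{y=0\}$. Some ball of radius $\delta$ has $a^\delta$-mass at least $c\,\delta^\alpha$, where $c>0$ does not depend on $\delta$.*

*Proof.* The middle component of $X_j^0$ is $-p_j(\eta)/\sqrt{1+|p_j(\eta)|^2}$. Since $D^2q>0$, this is an injective local diffeomorphism of $\eta$. For fixed $\eta$, the other components are translations of $s$ and $u$. Hence $X_j^0$ is a smooth embedding of $\mathbb R^d$.

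Embeddings of a closed ball are stable under small $C^1$ perturbations. So, for some $\delta_0\le1$, all the maps $X_j^\delta$ with $0\le\delta\le\delta_0$ are embeddings of a fixed closed ball containing $K$ in its interior. They depend smoothly on $\delta$, and (i) follows by change of variables.

Part (ii) follows from Lemma 4.1 and the identity $|Z^\delta-X_j^\delta|=1$.

The support statement in (iii) is immediate. Choose $\omega_0=(s_0,\eta_0,u_0)$ with $\sigma(\omega_0)>0$. The map $Z^\delta$ sends
$$
\{|s-s_0|<\delta/2,\ |\eta-\eta_0|<1/2,\ |u-u_0|<\delta/2\}
$$
into $B(Z^\delta(\omega_0),\delta)$, and this set has $\sigma$-mass at least $c\,\delta^{d-k}$. ∎

For example, three uniformly smooth planar densities can have their whole barycenter in an arbitrarily thin strip. This behavior also appears on uniform meshes, which is the setting of [6].

**Corollary 4.1.** *In Theorem 4.1, fix $0<\delta\le\delta_0$. Let $Q_N$ round points to a nearest node of $N^{-1}\mathbb Z^d$. Any discrete sOT barycenters of the marginals $(Q_N)_\#b_j^\delta$ on this mesh converge weakly to $a^\delta$ as $N\to\infty$.*

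*Proof.* Put $t=\sqrt d/N$ and $X_{j,t}=Z^\delta-(1-t)n_j$. For large $N$, the plan
$$
(Q_NZ^\delta,\ Q_NX_{1,t},\dots,Q_NX_{J,t})_\#\sigma
$$
respects the cutoff, since rounding moves each point by at most $t/2$.

By the stability of embeddings, $(X_{j,t})_\#\sigma\to b_j^\delta$ in $L^1$. The marginals of this plan therefore exceed the prescribed ones by total mass $o(1)$, and deleting mass $o(1)$ makes it admissible. Thus the optimal discrete plans have mass tending to one. Their weak limit points are complete plans for $b^\delta$, so Lemma 4.1 applies. ∎

### 4.2. A single set of smooth marginals

We next combine infinitely many values of $\delta$ in one example. The following estimate prevents the pieces from interacting.

**Lemma 4.2.** *Let $\omega_j=(s_j,\eta_j,u_j)\in K$ and $0\le\delta_j\le\Delta$. Suppose that $z=(s,y,u)$ is within distance one of every $X_j^{\delta_j}(\omega_j)$. If $s_j\le\bar s$ for every $j$, then*
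$$
|y|\le2k(\bar s-s_*+\Delta),\qquad \bar s-s_j\le4k(\bar s-s_*+\Delta)\quad(j\le k+1).
$$

*Proof.* Write $p_j=p_j(\eta_j)$. By (4.1), for $j\le k+1$,
$$
|p_j+p_*-v_j|\le\frac1{2k},\qquad |p_j|+|p_*|\le\frac32.
$$
Add (4.3) for $j$ and for $*$, and drop the squares. This gives
$$
s_*-s_j+(p_j+p_*)\cdot y\le\Delta.
$$
Choosing $j$ with $v_j\cdot y\ge|y|/k$ proves the first estimate. For every $j\le k+1$ we also get $s_*-s_j\le\Delta+\frac32|y|$, which then gives the second. ∎

**Theorem 4.2.** *Let $d\ge2$, $J\ge3$ and $R=1$. Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous with $\Psi(0)=0$ and $\Psi(t)/t\to\infty$ as $t\to\infty$. Let $\vartheta(r)>0$ tend to zero as $r\to0$. There are probability densities $b_1,\dots,b_J\in C_c^\infty(\mathbb R^d)$ such that, for all positive weights, no mass is blocked and the unique sOT barycenter is a density $a$ with*
$$
\int\Psi(a)\,dz=\infty,\qquad\limsup_{r\to0}\ \sup_z\frac{a(B(z,r))}{\vartheta(r)\,r^\alpha}=\infty.
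$$

*Proof.* Step I. For $n\ge1$, put $\Delta_n=2^{-n}/(20k)$. Choose a smooth probability density $\sigma_n$ supported in
$$
K\cap\{2^{-n}-\Delta_n\le s\le2^{-n}\}.
$$
By Theorem 4.1(i), we can choose masses $m_n>0$ with sum one, decreasing so fast that
$$
\sum_nm_n\max_j\sup_{0\le\delta\le\delta_0}\|(X_j^\delta)_\#\sigma_n\|_{C^n}<\infty.
$$
For any choice of $0<\delta_n\le\min\{\delta_0,\Delta_n\}$, the densities
$$
b_j=\sum_nm_n(X_j^{\delta_n})_\#\sigma_n
$$
then belong to $C_c^\infty$. They admit a complete plan, namely the weighted sum of the plans in Lemma 4.1.

Step II. Take any complete plan. Attach to each $x_j$ a block number $N_j$ and a label $\omega_j$, so that $N_j=n$ has probability $m_n$ and, on this event, $\omega_j$ has conditional law $\sigma_n$ and $x_j=X_j^{\delta_n}(\omega_j)$. We show by induction on $n$ that the events $\{N_j=n\}$, $1\le j\le J$, coincide almost surely.

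Assume this for all smaller values of $n$. On $\{N_*=n\}$, every $N_j$ is then at least $n$. Lemma 4.2 applies with $\bar s=2^{-n}$ and $\Delta=\Delta_n$, and gives
$$
2^{-n}-s_j\le8k\Delta_n<2^{-n-1}\qquad(j\le k+1).
$$
Thus $\{N_*=n\}\subset\{N_j=n\}$ up to a null set. Both events have probability $m_n$, so they coincide. This holds for every choice of $*$, which completes the induction.

Lemma 4.1, applied to each block, now shows that the barycenter is
$$
a(s,y,u)=\sum_nm_n\delta_n^{-k}\sigma_n(s,y/\delta_n,u).
$$

Step III. The summands have disjoint supports. The contribution of the $n$th one to $\int\Psi(a)$ is
$$
\int\delta_n^k\,\Psi\big(m_n\delta_n^{-k}\sigma_n(\omega)\big)\,d\omega,
$$
which tends to infinity as $\delta_n\to0$ by Fatou's lemma. By Theorem 4.1(iii), some ball of radius $\delta_n$ has $a$-mass at least $c_n\delta_n^\alpha$, where $c_n>0$ is independent of $\delta_n$. Choose $\delta_n$ so small that the contribution above is at least one and $c_n\ge n\,\vartheta(\delta_n)$. ∎

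**Remark 4.1.** With $\Psi(t)=t\log(1+t)$, the barycenter has $\int a\log a=\infty$ and lies in no $L^p$ with $p>1$. The second conclusion shows that (3.5) cannot be improved by any prescribed factor tending to zero, even for smooth marginals and with a constant depending on them.

## 5. Instability of the barycenter

In this section, we study the limit $\delta=0$. Fix $\sigma$ as in Theorem 4.1, and assume in addition that $\sigma(0)>0$. The barycenters $a^\delta$ converge weakly to
$$
\bar a=(Z^0)_\#\sigma,
$$
a singular measure on the plane $\{y=0\}$. We show that the limiting marginals have a different barycenter. The improving plan moves mass off this plane, by distances that shrink to zero at the upper end of an interval in $s$.

**Lemma 5.1.** *The marginals $b_j^0$ admit a complete plan of cost less than one.*

*Proof.* For some $0<\ell\le1/8$, the density $\sigma$ dominates a positive multiple of the uniform law $\sigma'$ on
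$$
\{-\ell\le s\le0,\ |\eta|\le\ell,\ |u|\le\ell\}.
$$
On the remainder of $\sigma$ we use the plan (4.2), which costs one per unit mass. It therefore suffices to treat $\sigma'$.

Step I. Take independent uniform variables $U\in[0,\ell]$, $\eta,\eta'$ in the $\ell$-ball of $\mathbb R^k$, and $u$ in the $\ell$-ball of $\mathbb R^{d-1-k}$. Put $A=\eta\cdot\nabla q(\eta)$. By (4.1), there is $c>0$ such that $c|\eta|^2\le A\le|\eta|^2/2$. For a small constant $\varepsilon>0$, define
$$
z=(s,y,u)=\big(-U-\tfrac12\varepsilon UA,\ \ \varepsilon U\eta,\ \ u\big),\qquad\omega_*=(-U,\eta,u),
$$
using the same label for every index $*\ge k+2$. This label has law $\sigma'$. The left side of (4.3) for the index $*$ is at most
$$
-\tfrac12\varepsilon UA+2\varepsilon^2U^2|\eta|^2.
$$
For small $\varepsilon$, this is negative almost surely. Hence $|z-X_*^0(\omega_*)|<1$ almost surely.

Step II. We now construct the labels for $j\le k+1$. Put $c_0=\mathbb EA/4>0$, and let
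$$
\xi_j=\tfrac12A-p_j(\eta')\cdot\eta-c_0,\qquad V_j=U(1+\varepsilon\xi_j).
$$
Then $|\xi_j|\le1$, the variable $\xi_j$ is independent of $U$, and $\mathbb E[\xi_j\mid\eta']=c_0$ because $\mathbb E\eta=0$.

Let $\Phi_j(\cdot\mid\eta')$ be the conditional distribution function of $V_j$. For $\varepsilon\le\min\{1/2,c_0/2\}$ it is continuous, and for $t\ge0$,
$$
\Phi_j(t\mid\eta')\le\frac t\ell\,\mathbb E\big[(1+\varepsilon\xi_j)^{-1}\mid\eta'\big]\le\frac t\ell\,(1-\varepsilon c_0+2\varepsilon^2)\le\frac t\ell.
$$
Set $U_j=\ell\,\Phi_j(V_j\mid\eta')$. Given $(\eta',u)$, this variable is uniform on $[0,\ell]$, and it satisfies $0\le U_j\le V_j$. Thus $\omega_j=(-U_j,\eta',u)$ has law $\sigma'$.

Step III. It remains to check (4.3) for these labels. The difference $e=s-s_j=U_j-U-\frac12\varepsilon UA$ satisfies
$$
-\tfrac12\le e\le e_0,\qquad e_0:=-p_j(\eta')\cdot y-\varepsilon c_0U.
$$
The function $e+e^2$ is increasing on $[-1/2,\infty)$, and $\kappa_j\le2$. So the left side of (4.3) is at most
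$$
e_0+e_0^2+p_j(\eta')\cdot y+|y|^2=-\varepsilon c_0U+O(\varepsilon^2U^2),
$$
with a deterministic implied constant. This is nonpositive for small $\varepsilon$.

The law of $(z,X_1^0(\omega_1),\dots,X_J^0(\omega_J))$ is therefore a complete plan. Its cost is less than one by Step I. ∎

**Theorem 5.1.** *Let $d\ge2$, $J\ge3$ and $R=1$, and fix any positive weights. Let $\sigma$ and $b_j^\delta$ be as in Theorem 4.1, with $\sigma(0)>0$.*

*(i) The marginals $b_j^\delta$ converge to $b_j^0$ in $C^\infty$, and no mass is blocked for $0\le\delta\le\delta_0$. Nevertheless,*
$$
\lim_{\delta\downarrow0}L(b^\delta)=1>L(b^0),
$$
*and the barycenters $a^\delta$ converge weakly to $\bar a$, which differs from the unique barycenter of $b^0$.*

*(ii) Let $\sigma_N$ be any finitely supported probability measures on $K$ converging weakly to $\sigma$. The discrete marginals $(X_j^0)_\#\sigma_N$ converge weakly to $b_j^0$. On any set of nodes containing $Z^0(\operatorname{supp}\sigma_N)$, their unique discrete barycenter is $(Z^0)_\#\sigma_N$, with cost one and no blocked mass. These barycenters also converge to $\bar a$.*

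*Proof.* Step I. Theorem 4.1 and Lemma 5.1 give the assertions about mass and cost in (i). Lemma 2.1 gives uniqueness of the barycenter of $b^0$.

Suppose that a complete plan for $b^0$ has $z$-marginal $\bar a$. Then $y=0$ almost surely, and (4.3) gives
$$
\chi_j(s-s_j)+\tfrac12|z-Z^0(\omega_j)|^2\le0. \tag{5.1}
$$
The variables $s$ and $s_j$ have the same law. Taking expectations shows that $z=Z^0(\omega_j)$ almost surely for every $j$. The plan therefore costs one and is not optimal.

Step II. In (ii), a complete plan on the given nodes exists by (4.2). Take any complete plan, and list the values of $s$ on $\operatorname{supp}\sigma_N$ as $t_1>t_2>\cdots$.

Suppose that, for each $l<n$, the events $\{s_j=t_l\}$ coincide for all $j$. On $\{s_*=t_n\}$, Lemma 4.2 applies with $\bar s=t_n$ and $\Delta=0$. It gives $y=0$ and $s_j=t_n$ for $j\le k+1$. The events $\{s_j=t_n\}$ have equal probabilities, so they also coincide for all $j$.

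By induction, $y=0$ and $s_1=\dots=s_J$ almost surely. Adding (5.1) for $j\le k+1$ and for $*$ now gives $z=Z^0(\omega_j)=Z^0(\omega_*)$. The $z$-marginal is thus $(Z^0)_\#\sigma_N$, and the cost is one. The convergence statements follow from the continuity of $Z^0$ and $X_j^0$. ∎

## 6. Conclusion and Discussion

In this work, we determined the sharp concentration exponent $\max\{1,d+2-J\}$ for sOT barycenters of bounded densities, under the quadratic cost with a Euclidean cutoff. The setting of the reverse mechanism, two marginals on a line, is unusually regular. In higher dimension, two marginals can already focus the barycenter as one weight vanishes. With three or more marginals, smooth inputs guarantee no integrability beyond $L^1$, and the barycenter need not depend continuously on them.

Some questions remain open. Our concentrating barycenters of densities are absolutely continuous, and Theorem 5.1 shows that their singular limit is not optimal. We do not know whether bounded densities can have an exactly singular sOT barycenter. The inconsistent discretizations in Theorem 5.1 use nodes adapted to the maps $X_j^0$, and we have not decided whether uniform meshes are consistent for all smooth marginals. Finally, the instability concerns the maximal-mass problem itself. It does not assert instability at a fixed penalty $\gamma$ or a fixed entropic regularization, and it would be useful to know how these parameters should scale with the mesh to recover the correct limit.
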